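# One Hub Can Destroy the Core: Minimum Dominating Sets of Leafless Scale-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized leaf-removal (GLR) solves the minimum dominating set (MDS) problem on networks without a core. On a network without leaves it cannot start, and the core is the whole network. We study when a few initially occupied nodes change this, in the configuration model with $N$ nodes and a pure power-law degree distribution of minimum degree $k\ge2$ and exponent $\lambda>2$. Let
$$\lambda_k=2+\frac{2}{k-1+\sqrt{(k-1)(5k-9)}} .$$
The following holds with high probability. For $\lambda<\lambda_k$, occupying the largest hub alone makes GLR fix $\Theta(N)$ nodes of an MDS. For $k\ge3$ and $\lambda>\lambda_k$, every choice of $o(N)$ initial nodes leaves a core of $N-o(N)$ nodes. If $\lambda<\lambda_k$ and an explicit fixed-point condition holds, the core left by the single hub is bounded in probability. An exact MDS is then found in linear time, and we give its limiting relative size. We verify the condition for every $k$ when $\lambda$ is close enough to $2$, on a fraction $1-o(1)$ of the interval $(2,\lambda_k)$ as $k\to\infty$, and for $k=2$, $\lambda=5/2$.

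**Keywords:** dominating set · core percolation · leaf removal · scale-free network · seed set

## 1 Introduction

A node of a network is *observed* if it or one of its neighbors is occupied. The minimum dominating set (MDS) problem asks for the fewest occupied nodes that make every node observed. It is NP-hard, and remains hard to approximate on worst-case networks with power-law degrees [1, 2].

Zhao, Habibulla and Zhou [3] introduced a generalized leaf-removal (GLR) process, all of whose choices are optimal. The nodes it leaves unobserved form the *core*. Their percolation theory predicts that pure scale-free random networks of minimum degree one have no core. They associated an extensive core with a spin glass phase and raised the question of its connection with complexity. They also proposed to start GLR from an optimized set of initially occupied nodes, which we call *seeds*.

If the minimum degree is two or more, there is no leaf and the core is the whole network. Stronger reduction rules are known [4, 5], but we know of no proof that they solve such random networks. The rigorous results for power-law networks include constant-factor approximations [1, 2] and linear bounds for growing networks [6]. MDS sizes have also been estimated numerically [7, 8]. The closest precedent for our approach is bootstrap percolation, where sublinear seed sets cause extensive cascades for all exponents $2<\lambda<3$ [9, 10].

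In this work we locate the exponent up to which a few seeds can revive GLR. After defining the process in Sec. 2, we show in Sec. 3 that one seed causes an extensive cascade of optimal choices whenever $\lambda<\lambda_k$. Here $\lambda_2=3$, $\lambda_3\approx2.366$, $\lambda_4\approx2.229$, and $k(\lambda_k-2)\to(\sqrt5-1)/2$. In Sec. 4 we prove the matching lower bound for $k\ge3$: above $\lambda_k$, even optimally placed seeds must be extensive in number. In Sec. 5 we show that, below $\lambda_k$ and under a fixed-point condition, the cascade reduces the core from $N$ nodes to a number bounded in probability. This gives an exact linear-time algorithm and the MDS size. In Sec. 6 we verify the condition in the three cases listed in the abstract.

## 2 Seeded Leaf-Removal

### 2.1 The Networks

Fix $k\ge2$ and $\lambda=2+\varepsilon>2$. Let $P(d)\propto d^{-\lambda}$ for $d\ge k$, let $c$ be its mean, and put
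$$Q(d)=\frac{dP(d)}c,\qquad G(z)=\sum_d P(d)z^d,\qquad g(z)=\sum_d Q(d)z^{d-1}.$$
Node $i\in\{1,\dots,N\}$ receives $d_i=\max\{d:\sum_{j\ge d}P(j)\ge i/N\}$ stubs. We increase $d_1$ by one if needed to make the total $\Lambda$ even, and pair the stubs uniformly at random. Loops and parallel links are kept; they do not affect which sets dominate.

A stub *points to* the node holding its partner. The *volume* of a node set is its number of stubs, and $\partial^+i$ denotes $i$ together with its neighbors. We write w.h.p. for "with probability tending to one as $N\to\infty$", and $O_P(1)$ for "bounded in probability".

We have $\Lambda\sim cN$, $d_1=\Theta(N^{1/(1+\varepsilon)})$ and $d_2/d_1\to2^{-1/(1+\varepsilon)}$. The fraction $Q_N(d)$ of stubs on nodes of degree $d$ tends to $Q(d)$. For $H_K=\{i:d_i\ge K\}$,
$$\operatorname{vol}(H_K)=\Theta(\Lambda K^{-\varepsilon})\qquad(1\le K\le d_1).\tag{1}$$
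In particular, any $o(N)$ nodes have volume $o(N)$.

### 2.2 The Seeded GLR Process

Initially the seed set $S$ is occupied. Consider a stub of an unobserved node, pointing to $y$. It is *dead* if $y$ is observed and all other stubs of $y$ point to observed nodes. Otherwise it is *live*.

A *move* chooses an unobserved node $x$, the *witness*, and a stub of $x$ such that all other stubs of $x$ are dead. It occupies the node $h$ to which the chosen stub points, and we say that it *uses* the directed link $x\to h$. A *run* is a sequence of moves. It is *complete* if no further move exists, and its core is then the set of unobserved nodes.

This is the process of [3], where dead links are deleted. When all stubs of $x$ are dead, that paper may occupy $x$ instead of a neighbor. Both choices newly observe only $x$.

**Lemma 1** ([3]). *If the occupied set is contained in an MDS, this remains true after a move.*

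*Proof.* The MDS contains some $v\in\partial^+x$, which is not yet occupied. Every unobserved node of $\partial^+v$ lies in $\partial^+h$, so $v$ can be replaced by $h$. ∎

**Theorem 1.**

*(a) Let $k\ge2$ and $2<\lambda<\lambda_k$. W.h.p., every complete run from $S=\{1\}$ occupies $\Theta(N)$ nodes, and the occupied set is contained in an MDS.*

*(b) Let $k\ge3$ and $\lambda>\lambda_k$. For every $\tau>0$ there is $\delta>0$ such that, w.h.p., no run from any set of at most $\delta N$ seeds observes more than $\tau N$ nodes.*

Put
$$r=(k-1)\bigl(1+(k-2)\varepsilon\bigr).$$
Then $\lambda<\lambda_k$ is equivalent to $\varepsilon r<1$. The intuition is as follows. If a small fraction $\beta$ of the stubs lies on occupied nodes, a fraction of order $\beta^\varepsilon$ lies on observed nodes. A stub is then dead with probability of order $\beta^{1+(k-2)\varepsilon}$, and points to a witness with probability of order $\beta^r$. These witnesses occupy nodes holding a fraction of order $\beta^{\varepsilon r}$ of the stubs.

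### 2.3 Messages

We make the cavity quantities of [3] into labels on the actual network. The *other inputs* of a directed link $j\to i$ are the directed links entering $j$ through its other stubs. Labels are added in simultaneous rounds, until nothing changes. The link $j\to i$ receives

- $\mathsf O$ (occupied) if $j\in S$ or some other input carries $\mathsf L$;
- $\mathsf B$ (observed) if it receives $\mathsf O$ or some other input carries $\mathsf O$;
- $\mathsf D$ (dead) if $j\notin S$, all other inputs carry $\mathsf B$, and one of them carries $\mathsf O$;
- $\mathsf L$ (leaf) if $j\notin S$ and all other inputs carry $\mathsf D$.

Both $\mathsf O$ and $\mathsf D$ imply $\mathsf B$. No directed link carries both $\mathsf L$ and $\mathsf B$, or both $\mathsf O$ and $\mathsf D$, because such a conflict requires an earlier conflict on an input. Thus $\mathsf L,\mathsf O,\mathsf D$ exclude each other.

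**Lemma 2.** *In every run from $S$:*

*(i) If $l\to j$ carries $\mathsf L$, then at every stage $l$ is unobserved or all of $\partial^+j$ is observed. A move that first observes $l$ occupies $j$, or has witness $l$ or $j$.*

*(ii) A witness receives neither $\mathsf L$ nor $\mathsf O$ through a dead stub. Hence the link used by a move does not carry $\mathsf B$.*

*(iii) After a complete run, $\partial^+j$ is observed if $j$ receives $\mathsf L$ or sends $\mathsf O$, and $j$ is observed if it sends $\mathsf B$. A stub through which an unobserved node receives $\mathsf D$ is dead.*

*Proof.* We prove (i) and (ii) by induction along the run. Initially (i) holds, because neither $l$ nor any node sending $\mathsf D$ to $l$ is a seed.

Assume (i) at the current stage and let $x$ be unobserved. If $y\to x$ carries $\mathsf L$, then $y$ is unobserved. If it carries $\mathsf O$, then $y\notin S$, so $y$ receives $\mathsf L$ through another stub, and the sender is unobserved by (i). In both cases the stub of $x$ is live. This proves (ii) for the next move.

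Suppose this move uses $x\to h$ and first observes $l$. If $h=j$, then (i) persists. It also persists if $x=l$ and $h\ne j$, since the stub from $l$ to $j$ was dead.

Now let $x\ne l$ and $h\ne j$. If $h\ne l$, then $h\to l$ carries $\mathsf D$ and all its other inputs carry $\mathsf B$. By (ii) the move uses $l\to h$, a contradiction. So $h=l$. All inputs of $l$ except $j\to l$ carry $\mathsf B$, so $x=j$, and $\partial^+j$ is observed after the move.

For (iii), use induction on the round in which a label appears. The claims for $\mathsf O,\mathsf B,\mathsf D$ follow directly from the rules. If $l\to j$ carries $\mathsf L$ and $l$ were unobserved, its other stubs would be dead and a move would exist. So $l$ is observed, and (i) applies. ∎

## 3 The Cascade from a Single Hub

Throughout this section $\varepsilon r<1$ and $S=\{1\}$.

### 3.1 Descent through the Hubs

We first pass through layers of decreasing degree, as Amini and Fountoulakis [10] do for bootstrap percolation.

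**Lemma 3.** *There is a constant $C$ such that, with $K_N=(\ln N)^C$, w.h.p. every node of $H=H_{K_N}$ sends $\mathsf O$ on all its links, and node $1$ belongs to an MDS.*

*Proof.* A *$K$-gadget* at $h$ consists of a neighbor $x$ of degree $k$ whose other stubs point to $k-1$ distinct nodes $y$ of degree $k$. Each $y$ must have one further stub pointing into $H_K$. Its remaining $k-2$ stubs must point to nodes that have two stubs pointing into $H_K$.

For an integer $K\le d_1$ put $K^*=\lceil K^{\varepsilon r}(\ln N)^{2k^2+2}\rceil$. We claim that w.h.p., whenever $K^*\le K/\ln N$, every node of $H_{K^*}$ has $K$-gadgets at two different stubs.

Let $Z=H_{K^\varepsilon\ln^2N}$. Each experiment below exposes $O(K/\ln N)$ links, while $H_K$ and $Z$ have volume at least $d_1\ge K$. Their volumes are therefore not noticeably depleted.

First expose $\lfloor\frac12K^\varepsilon\ln^2N\rfloor$ links at a node of $Z$. Each points into $H_K$ with conditional probability $\Omega(K^{-\varepsilon})$. Hence at least two do so, except with probability $e^{-\Omega(\ln^2N)}$.

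In a separate experiment, take $h\in H_{K^*}$ and make $\lfloor K^*/2k^2\rfloor$ attempts to build a gadget from a fresh stub of $h$. We require the last $k-2$ stubs of each $y$ to point into $Z$. An attempt exposes at most $k^2$ links. By (1), its conditional success probability is
$$\Omega\Bigl(\bigl[K^{-\varepsilon}(K^\varepsilon\ln^2N)^{-\varepsilon(k-2)}\bigr]^{k-1}\Bigr)=\Omega\bigl(K^{-\varepsilon r}(\ln N)^{-2k^2}\bigr).$$
Two attempts succeed, except with probability $e^{-\Omega(\ln^2N)}$. A union bound over nodes and $K$ proves the claim.

Suppose all nodes of $H_K$ send $\mathsf O$ on all links. A node with two stubs pointing into $H_K$ then sends $\mathsf B$ on all links. So in a gadget each $y\to x$ carries $\mathsf D$, and $x\to h$ carries $\mathsf L$. A node with two gadgets sends $\mathsf O$ on all links. The property thus passes from $H_K$ to $H_{K^*}$. It holds for $H_{d_1}=\{1\}$, and the iteration continues until $K$ is bounded by a fixed power of $\ln N$.

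Finally, a $d_1$-gadget at node $1$ satisfies $\partial^+v\subseteq\partial^+1$ for all $v\in\partial^+x$. Every MDS contains such a $v$, which can be replaced by node $1$. (This exchange is the first reduction rule of [4].) ∎

### 3.2 The Percolation Theory

Define the *round-$t$ labels* by applying $t$ rounds of the rules with seed set $H$, starting from $\mathsf O$ and $\mathsf B$ on the links leaving $H$. On the event of Lemma 3, they are among the labels for $S=\{1\}$.

Let $t\le T=\lceil\ln\ln N\rceil$. The round-$t$ labels entering a stub are found by exploring to depth $t+1$ and stopping at nodes of $H$. From $O(K_N)$ stubs this exposes $N^{o(1)}$ links. Call it a *collision* if a new link reaches a previously touched node outside $H$.

Even after conditioning on $N^{o(1)}$ links, a collision has probability $N^{-1+o(1)}$. Up to an error of the same size, partners can be drawn independently and uniformly. We call this the *tree coupling*.

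Under the tree coupling, different stubs receive independent labels. Let $\alpha_t,\beta_t,\eta_t,1-u_t$ be the probabilities of $\mathsf L,\mathsf O,\mathsf D,\mathsf B$, and put $g_N(z)=\sum_{d<K_N}Q_N(d)z^{d-1}$. Then
$$\begin{aligned}\alpha_{t+1}&=g_N(\eta_t),&\beta_{t+1}&=1-g_N(1-\alpha_t),\\ u_{t+1}&=g_N(1-\alpha_t-\beta_t),&\eta_{t+1}&=g_N(1-u_t)-g_N(1-u_t-\beta_t).\end{aligned}\tag{2}$$
All four label probabilities are nondecreasing in $t$, and $\beta_0=\Theta(K_N^{-\varepsilon})$.

*Proof of Theorem 1(a).* The nodes of degree at least $1/z$ give $1-g_N(1-z)=\Omega(z^\varepsilon)$ for $1/d_1\le z\le1$, by (1). Keeping only the term $d=k$ in the equations for $\eta$ and $\alpha$, we obtain
$$1-u_{t+1}=\Omega(\beta_t^\varepsilon),\quad \eta_{t+2}=\Omega(\beta_t^{1+(k-2)\varepsilon}),\quad\alpha_{t+3}=\Omega(\beta_t^r),\quad\beta_{t+4}=\Omega(\beta_t^{\varepsilon r}).$$
Thus $\ln(1/\beta_{t+4})\le\varepsilon r\ln(1/\beta_t)+O(1)$. Since $\ln(1/\beta_0)=O(T)$,
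$$\beta_t=\Omega(1)\qquad(t\ge T/2).\tag{3}$$

The tree coupling for one and two nodes, with Chebyshev's inequality, shows that w.h.p. $\Omega(N)$ nodes receive $\mathsf O$. By Lemma 2(iii) they are observed, which requires $\Omega(N)$ occupied nodes. Lemmas 1 and 3 place the occupied set inside an MDS. ∎

## 4 Lower Bound for Optimized Seed Sets

We now prove Theorem 1(b). A large cascade leaves many certificates in the network. We show that this is exponentially unlikely, at a rate that survives a union bound over all small seed sets.

Choose $a$ with $\lambda_k-2<a<\min(\varepsilon,1/2)$, which is possible since $k\ge3$. Then $r_a=(k-1)(1+(k-2)a)$ exceeds $1/a$. For a small constant $\xi>0$ put
$$\zeta=\xi^a,\qquad K=\xi^{-1/a},\qquad K'=1/\xi\le K.$$
By (1), for small $\xi$,
$$\begin{aligned}\operatorname{vol}\{i:d_i>K\}&\le\xi\Lambda,&\sum_{d_i\le K}d_i^2&\le\kappa\,\xi K\Lambda,\\ \operatorname{vol}\{i:d_i>K'\}&\le\zeta\Lambda,&\sum_{d_i\le K'}d_i^2&\le\kappa\,\zeta\Lambda/\xi,\end{aligned}\tag{4}$$
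where $\kappa\to0$ as $\xi\to0$, uniformly in $N$. Take $\delta$ so small that any $\delta N$ nodes have volume at most $\xi^2\Lambda$.

### 4.1 Certificates of a Large Cascade

Call a node *ordinary* if it is not a seed and has degree at most $K$. Let $V_1$ be the volume of the occupied ordinary nodes, and $V_2$ that of the observed nodes of degree at most $K'$. Initially $V_1=0$ and $V_2\le2\xi\Lambda$. We *halt* the run when first $V_1\ge\xi\Lambda$ or $V_2\ge2\zeta\Lambda$.

A move changes these volumes by $o(N)$. Up to and including the halt we therefore have $V_1\le2\xi\Lambda$ and $V_2\le3\zeta\Lambda$. The occupied volume is at most $4\xi\Lambda$, so at most $8\xi\Lambda$ nodes are observed. It suffices to show that w.h.p. no run halts.

Call $v$ *interior* if all of $\partial^+v$ is observed. We claim that w.h.p., in all these states,
$$\operatorname{vol}(\text{interior nodes})\le\zeta^2\Lambda.\tag{5}$$
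Take $Y\subseteq X$ with $|X|\le8\xi\Lambda$. For small $\xi$ we have $\operatorname{vol}(X)\le\Lambda/2$. Hence all stubs of $Y$ point into $X$ with probability at most $2^{-\operatorname{vol}(Y)/2}$. There are $e^{O(N\xi\ln(1/\xi))}$ pairs $(X,Y)$, and $\zeta^2\gg\xi\ln(1/\xi)$ because $a<1/2$. This proves (5).

The *helpers* of a move are the nodes to which the unchosen stubs of its witness point. The witness and its helpers are distinct and unoccupied, and they are interior after the move. A later witness is neither equal nor adjacent to any of them. Hence they are never occupied, and never serve in another move. Also, no helper is adjacent to the witness of another move, since all neighbors of a witness are its helpers and the node it occupies.

Put $n=\lfloor\xi\Lambda/2K\rfloor$. For a fixed $S$, a *certificate* consists of the following.

1. There are a set $I$ of ordinary nodes and a set $J$ of nodes of degree at most $K'$. Each $h\in I$ has a *tree*: a witness linked to $h$, with a helper at each of its other stubs. All these nodes are distinct.
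2. The remaining stubs of the helpers are *slots*. At each helper one slot is *strong* and the rest are *weak*. Each node of $J$ also has one strong slot.
3. Strong slots point into $I\cup S\cup\{i:d_i>K\}$. Weak slots either point into $I\cup J\cup S\cup\{i:d_i>K'\}$ or are paired with each other. The listed links are distinct, with a pair of weak slots counted as one link.
4. There is an ordered list of $n$ distinct *roots*, all in $I$ or all in $J$, each with a marked stub. Some slot points to each non-root node of $I\cup J$.
5. We have $\operatorname{vol}(I)\le2\xi\Lambda$ and $\operatorname{vol}(J)\le3\zeta\Lambda$. There are at most $\zeta^2\Lambda$ weak slots and at most $\Lambda/4$ links.

Write $\chi=\xi$ for roots in $I$, and $\chi=\zeta$ for roots in $J$.

**Lemma 4.** *If (5) holds and a run from $S$ halts, then for one of the two root types the network contains at least $(\chi\Lambda/2)^n$ certificates.*

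*Proof.* If $V_1\ge\xi\Lambda$, choose the roots among the occupied ordinary nodes. Otherwise choose them among the observed non-interior nodes of degree at most $K'$. The available volume is at least $\chi\Lambda$, so there are at least $(\chi\Lambda-nK)^n\ge(\chi\Lambda/2)^n$ marked lists. We extend each list to a certificate.

Let $I$ contain all occupied ordinary nodes, with the trees of their moves. Let $J$ contain all observed unoccupied nodes of degree at most $K'$ outside these trees. Each helper and each node of $J$ has a stub pointing to an occupied node, which we make its strong slot.

A weak slot points to an observed node that is not a witness. If that node is a helper in one of the trees, the partner stub is also a weak slot. Otherwise it lies in the set allowed by item 3. The links are distinct because strong slots point to occupied nodes, and these have no slots. Item 5 follows from (5) and the bounds at the halt.

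To obtain item 4, repeatedly delete a non-root node of $I\cup J$ to which no slot points. When deleting a node of $I$, discard its tree, but move its helpers of degree at most $K'$ into $J$, with their strong slots. This preserves the other requirements. The procedure ends because $(|I|,|J|)$ decreases lexicographically. ∎

### 4.2 Counting the Certificates

**Lemma 5.** *For small $\xi$, the expected number of certificates of either root type is at most $2(\chi\Lambda/8)^n$.*

*Proof.* Any $j\le\Lambda/4$ specified links are present with probability at most $(2/\Lambda)^j$.

Suppose $I$ and $J$ have $m$ and $m'$ non-root nodes. For each such node, select one slot pointing to it, its *entry* slot, and mark the partner stub. We enumerate the non-root nodes as ordered lists, which overcounts by $m!\,m'!$. This cancels the $m!\,m'!$ ways of assigning the entry slots to the listed nodes.

We next sum over the partners of the other slots. By (4) and item 5, a strong slot contributes at most $8\xi$. A weak slot pointing into the allowed set contributes at most $14\zeta$. If $2j$ weak slots are paired with each other, they contribute at most $(2j)^j(2/\Lambda)^j\le(2\zeta)^{2j}$.

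Give each entry slot the artificial weight $\xi$ if it enters $I$ and $\zeta$ if it enters $J$. Divide the weight of the entered node by the same amount. Now drop the constraints on the numbers of entry slots, and all distinctness constraints. The sum factorizes. Over all its possible roles, a strong slot has weight at most $9\xi$ and a weak slot at most $18\zeta$.

A helper, with its link to the witness, has total weight at most
$$2\sum_{d\ge k}Q_N(d)(d-1)\,9\xi\,(18\zeta)^{d-2}=O(\xi\zeta^{k-2}).$$
A tree therefore has weight $2\sum_{d\ge k}Q_N(d)\,[O(\xi\zeta^{k-2})]^{d-1}=O(\xi^{r_a})$.

A non-root node has two chosen stubs: the marked one, and the one for its tree or strong slot. Including its entry link, its weight is at most
$$\frac{2}{\xi\Lambda}\sum_{d_i\le K}d_i^2\cdot O(\xi^{r_a})=O(\kappa\,\xi^{r_a-1/a})\ \text{ in }I,\qquad \frac{2}{\zeta\Lambda}\sum_{d_i\le K'}d_i^2\cdot9\xi\le18\kappa\ \text{ in }J.$$
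Since $r_a>1/a$, both are at most $1/4$ for small $\xi$. A root has no entry link, so its weight is at most $(\chi\Lambda/2)/4$. Summing $4^{-m-m'}$ over $m,m'\ge0$ gives a factor less than $2$. ∎

*Proof of Theorem 1(b).* By Lemmas 4 and 5 and Markov's inequality, the probability that (5) holds and some run from a given $S$ halts is at most $4^{1-n}$. Here $n=\Theta(N)$ does not depend on $\delta$. For small $\delta$ there are at most $2^n$ seed sets, so w.h.p. no run halts. Taking $\xi$ small enough that $8\xi\Lambda\le\tau N$ completes the proof. ∎

## 5 Collapse of the Core

The limit of (2) is
$$\alpha=g(\eta),\quad\beta=1-g(1-\alpha),\quad u=g(1-\alpha-\beta),\quad\eta=g(1-u)-g(1-u-\beta).\tag{6}$$
By a *solution* we mean a nonnegative one with $\alpha+\beta+\eta\le1$ and $\beta+u\le1$. These are the cumulative equations of [3], with $\gamma_{lim}=1-u-\beta$. For $k\ge2$, unseeded GLR stays at the solution $\beta=0$, $u=1$. Our condition concerns the remaining solutions.

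> **Condition (C).** Every solution of (6) with $\beta>0$ satisfies $\alpha+\beta+\eta=1$ and $A_1(1+A_2-A_1)<1$, where $A_1=g'(\eta)$ and $A_2=g'(1-\alpha)$.

There is at most one such solution, because it satisfies $\eta=g(1-g(\eta))-g(\eta)$, whose right side is decreasing.

**Theorem 2.** *Let $k\ge2$ and $2<\lambda<\lambda_k$, and assume (C).*

*(a) Every complete run from $S=\{1\}$ leaves a core of $O_P(1)$ nodes. W.h.p. an exact MDS is found in time $O(N)$.*

*(b) The MDS size divided by $N$ converges in probability to*
$$w=1-G(1-\alpha)-c\alpha(1-\beta)+\tfrac12c\alpha^2+G(\eta),\tag{7}$$
*evaluated at the solution with $\beta>0$.*

*(c) The GLR-Impact hybrid algorithm of [3] exceeds the MDS size by $O_P(1)$.*

By monotonicity there is $t\in[T/2,T)$ at which all four increments in (2) are $O(1/T)$. Since $g_N\to g$ uniformly, every limit point of $(\alpha_t,\beta_t,\eta_t,u_t)$ solves (6), with $\beta>0$ by (3). Under (C) these values therefore converge to the unique such solution. We fix this $t$.

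### 5.1 The Remaining Network

After a complete run, the links having a live stub form the *live network*. It contains the core and has minimum degree at least two. Indeed, an unobserved node has two live stubs, since no move exists. An observed end of a live link has two stubs pointing to unobserved nodes, and both of these links are live. No live link joins two observed nodes. By Lemmas 2(iii) and 3, w.h.p. the live network avoids $H$.

Consider a node $v$ of degree $d$ with two specified live links. Its other $d-2$ inputs pass the following test.

- If $v$ is unobserved, none carries $\mathsf L$ or $\mathsf O$.
- If $v$ is observed, none carries $\mathsf L$, and not all carry $\mathsf D$.

Only the last assertion is not immediate from Lemma 2(iii). An observed $v$ has an unobserved neighbor, so it is unoccupied and has an occupied neighbor $h$. If $h\to v$ carried $\mathsf D$, then $h\notin S$, and by Lemma 2(ii) the witness that occupied $h$ was $v$. Then all of $\partial^+v$ would be observed, a contradiction.

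The round-$t$ labels also pass these tests. Under the tree coupling, the passing probabilities are
$$p(d)=(1-\alpha_t-\beta_t)^{d-2}\qquad\text{and}\qquad p(d)=(1-\alpha_t)^{d-2}-\eta_t^{d-2},$$
respectively.

Fix a path, a cycle, or a path with two extra links, on $\ell\le\lceil\ln^2N\rceil$ nodes outside $H$. Give each node a type, observed or unobserved, and condition on the presence of the links. Test, one after another, the nodes at which exactly two of these links meet. At a collision, stop the current exploration and let both the current node and the node hit pass.

A collision has probability $N^{-1+o(1)}$ and excuses at most two nodes. Induction on the number of untested nodes bounds the probability that all pass by $\prod_v\bigl(p(d_v)+N^{-1/3}\bigr)$.

We sum over each tested node and its two stubs, and attach to it the factor $1/\Lambda$ of one link. This gives
$$\sum_{d<K_N}Q_N(d)(d-1)\bigl(p(d)+N^{-1/3}\bigr),$$
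which tends to $A_1$ for the unobserved type and to $A_2-A_1$ for the observed type. Observed nodes are never consecutive, so the sum over types is governed in the limit by
$$\begin{pmatrix}A_1&A_2-A_1\\A_1&0\end{pmatrix}.$$
Its spectral radius is less than one by (C). Each of the boundedly many untested nodes contributes at most $K_N^{O(1)}$.

Hence, for some fixed $\rho<1$, the expected numbers of passing structures on $\ell$ nodes are at most
$$N^{1+o(1)}\rho^\ell\ \text{ (paths)},\qquad O(\rho^\ell)\ \text{ (cycles)},\qquad N^{-1+o(1)}\ \text{ (paths with two extra links)}.$$
So w.h.p. the live network has no path on $\lceil\ln^2N\rceil$ nodes, and no path with two extra links. A connected multigraph of minimum degree at least two is a cycle or contains a path with two extra links. (Such counting follows the bicycle argument of Chvátal and Reed [11].)

*Proof of Theorem 2(a).* We have shown that w.h.p. the live network is a union of passing cycles. Their total length is $O_P(1)$ because $\sum_\ell\ell\rho^\ell<\infty$.

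GLR runs in linear time if each node keeps count of its live stubs and of its stubs pointing to unobserved nodes. By Theorem 1(a), the occupied set extends to an MDS. A node outside the live network observes at most one core node, and can be replaced by that node. Exhaustive search on the live network therefore completes an MDS, w.h.p. in time $o(N)$. ∎

### 5.2 The MDS Size

*Proof of Theorem 2(b).* By (a), it suffices to count the moves. Since $\alpha_t+\beta_t+\eta_t\to1$, w.h.p. all but $o(N)$ directed links carry one of $\mathsf L,\mathsf O,\mathsf D$. We ignore the $o(N)$ nodes within a bounded distance of the exceptions, of $H$, or of a short cycle.

Call a link *marked* if it carries $\mathsf L$ in some direction. Suppose $l\to j$ carries $\mathsf L$. The label of $j\to l$ determines its connected component of marked links.

- If it is $\mathsf O$, then $j$ receives at least two labels $\mathsf L$. The component is the star formed by $j$ and their senders.
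- If it is $\mathsf L$, the component is this single link.
- If it is $\mathsf D$, all inputs of $l$ carry $\mathsf D$. The component is the star formed by $l$ and all its neighbors.

By Lemma 2(ii), a witness receives $\mathsf D$ through all its unchosen stubs, so the link it uses carries $\mathsf L$. One move in a component observes all its senders of $\mathsf L$. Hence each component has at most one move.

Each component also has at least one. Its sender $l$ is eventually observed by Lemma 2(iii), and by Lemma 2(i) the responsible move uses a link at $l$ or $j$.

The tree coupling and Chebyshev's inequality give the numbers of components per node. For the three kinds they converge in probability to $1-G(1-\alpha)-c\alpha g(1-\alpha)$, to $c\alpha^2/2$, and to $G(\eta)$. Their sum is (7). ∎

### 5.3 The Hybrid Local Algorithm

GLR-Impact alternates complete runs of GLR with occupying a node that observes the most new nodes.

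*Proof of Theorem 2(c).* The first run makes no move. In expectation, $o(d_1)$ stubs of node $1$ point into $H$, and $O(d_1^2K_N/\Lambda)=o(d_1)$ pairs of its stubs point to a common node outside $H$. So w.h.p. node $1$ has $(1-o(1))d_1>d_2$ distinct neighbors, and is the first greedy choice.

The following run occupies a subset of an MDS and leaves $O_P(1)$ nodes unobserved. Every later choice observes at least one of them. ∎

## 6 Results on Pure Scale-Free Random Networks

**Theorem 3.**

*(a) For every $\theta<(\sqrt5-1)/2$ there is $\varepsilon_0>0$ such that $\lambda<\lambda_k$ and (C) hold whenever $k\ge2$, $0<\varepsilon\le\varepsilon_0$ and $(k-1)\varepsilon\le\theta$.*

*(b) Condition (C) holds for $k=2$, $\lambda=5/2$.*

By (a), Theorem 2 applies for every $k$ when $\lambda$ is close enough to $2$. For fixed $\sigma<1$ and all large $k$, it applies throughout $0<\lambda-2\le\sigma(\lambda_k-2)$. By Theorem 1(b), this range is asymptotically the largest possible for GLR with $o(N)$ seeds.

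Both parts use one criterion. Given a solution of (6), put
$$\bar\eta=1-\alpha-\beta\ge\eta,\qquad b(z)=1-g(1-z),\qquad F=b\circ g.$$
Let $s_g$ and $s_F$ be the slopes of the chords of $g$ and $F$ over $[\eta,\bar\eta]$, read as derivatives if $\eta=\bar\eta$.

**Lemma 6.** *If $s_F+\min(s_g,1/4)<1$ for every solution with $\beta>0$, then (C) holds.*

*Proof.* Put $\gamma=1-u-\beta$. Since $u-\alpha=s_g(\bar\eta-\eta)$, we have $\gamma=\eta+(1-s_g)(\bar\eta-\eta)\le\bar\eta$. Equations (6) and the convexity of $g$ give
$$\bar\eta-\eta=F(\bar\eta)-F(\eta)+g(\gamma)-g(\eta)\le\bigl[s_F+\max\bigl(0,s_g(1-s_g)\bigr)\bigr](\bar\eta-\eta).$$
The bracket is less than one, so $\eta=\bar\eta$. Then $A_1(1+A_2-A_1)=s_F+s_g(1-s_g)<1$. ∎

We also need one inequality for $g$. Comparison with an integral gives $(d-1)Q(d)\le\varepsilon\sum_{j\ge d}Q(j)$. Comparing the coefficients of $g'(z)$ and $(1-g(z))/(1-z)$, we get
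$$(1-z)g'(z)\le\varepsilon\bigl(1-g(z)\bigr),\qquad\text{and hence}\qquad b(z)\ge z^\varepsilon.\tag{8}$$

### 6.1 Exponents Close to Two

*Proof of Theorem 3(a).* Put $\mu=(k-1)\varepsilon\le\theta$. Then $\varepsilon r\le\theta(1+\theta)<1$, so $\lambda<\lambda_k$.

Suppose the criterion of Lemma 6 fails along a sequence of parameters and solutions with $\varepsilon\to0$ and $\mu\to\mu_0$. Write $g(z)=\mathbb E z^R$, where $R\ge k-1$. Integral comparisons give
$$\frac{\varepsilon}{2k}\le Q(k)\le\frac\varepsilon k,\qquad\mathbb P(R>s)\le(k/s)^\varepsilon .$$
Thus $b(z)\le\mathbb E\min(1,Rz)\le(kz)^\varepsilon/(1-\varepsilon)$. Also $Q(k)z^{k-1}\le g(z)\le z^{k-1}$, and both $k^\varepsilon$ and $Q(k)^\varepsilon$ tend to one. With (8), this gives
$$F(z)=(1+o(1))z^\mu\quad\text{uniformly on }(0,1].\tag{9}$$
Since $Q(d)$ decreases for $d\ge k$, the function $(1-z)g(z)/z^{k-1}$ is decreasing. Hence
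$$g(z)\le\frac{\varepsilon z^{k-1}}{k(1-z)},\qquad\frac{zg'(z)}{g(z)}\le k-1+\frac1{1-z}.\tag{10}$$
Finally, $1-u-\beta\le(1-u)(1-\beta)$. The last equation of (6) then gives, for every $s\ge k$,
$$\eta\ge(1-u)^s\bigl(1-(k/s)^\varepsilon\bigr)\bigl(1-(1-\beta)^{k-1}\bigr).\tag{11}$$

*Step 1: $\beta$ stays away from zero.* Fix $\nu>1$ with $\theta(1+\nu\theta)<1$, and put $y=(k-1)\beta$.

If $y\le1$, take $s=\nu k$ in (11) and use $1-u\ge\beta^\varepsilon$. This gives $\eta=\Omega(\mu\beta^{1+\nu k\varepsilon})$. If $y>1$, then $u\le g(1-\beta)\le\varepsilon e^{-y}$ by (10). Taking $s=ke^y$ gives $us\le1$ and $\eta=\Omega(\mu\beta)$.

In both cases, (9) and $\beta=F(\eta)$ yield
$$\beta\ge(1-o(1))\,(c_1\mu)^\mu\,\beta^{\mu(1+\nu k\varepsilon)}$$
for a constant $c_1>0$. The last exponent is at most $\theta(1+\nu\theta)+o(1)<1$. So $\beta\ge\beta_*$ for a constant $\beta_*>0$. Moreover, $\beta\to1$ if $\mu_0=0$.

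*Step 2: the slopes.* On $[0,\bar\eta]$, (8) gives $g'\le\varepsilon/\beta_*$. Hence $s_g,\alpha,u\to0$. On the same interval, (8) and (10) give $zF'(z)/F(z)\le\mu+\varepsilon/\beta_*<1$. In particular $F(z)/z$ decreases there, and
$$s_F\le(\mu+\varepsilon/\beta_*)\,\beta/\eta.\tag{12}$$

If $\mu_0=0$, then $\bar\eta\to0$. Take $s=k\bar\eta^{-(k-1)}$ in (11). By (10), $us\to0$, so $\eta\ge(1-o(1))(1-\bar\eta^\mu)$. Thus $\eta/\mu\to\infty$. Since $\varepsilon\le\mu$, (12) gives $s_F\to0$.

If $\mu_0>0$, pass to a subsequence along which $\eta$ and $\bar\eta$ converge. By Step 1 their limits lie in $(0,1)$. By (6) and (9), the map $z\mapsto1-z^{\mu_0}$ exchanges them. In the coordinate $\ln(z/(1-z))$, the derivative of this map has absolute value
$$\frac{\mu_0(1-z)}{1-z^{\mu_0}}<1.$$
The two limits therefore coincide. By (12), $\limsup s_F$ is at most this same expression at the common limit.

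In both cases the criterion eventually holds, a contradiction. ∎

### 6.2 Minimum Degree Two and Exponent 5/2

*Proof of Theorem 3(b).* Here $g(z)=Z^{-1}\sum_{n\ge1}(n+1)^{-3/2}z^n$, with $Z=\sum_{d\ge2}d^{-3/2}=1.612375\ldots$

A solution with $\beta>0$ has $\eta\ge Q(2)\beta$, $\beta\ge\alpha^{1/2}$ and $\alpha\ge Q(2)\eta$. Hence $\eta\ge Q(2)^3>0.01$.

By (6), a lower bound on $\eta$ gives lower bounds on $\alpha$ and $\beta$, and an upper bound on $u$. Since $g$ is convex, these give a new lower bound on $\eta$. Each entry below is obtained from the preceding entries by evaluating $g$ and rounding in the safe direction.

| $\eta\ge$ | $\alpha\ge$ | $\beta\ge$ | $u\le$ | new $\eta\ge$ |
|---|---|---|---|---|
| 0.010 | 0.0022 | 0.097 | 0.494 | 0.040 |
| 0.040 | 0.0089 | 0.186 | 0.361 | 0.093 |
| 0.093 | 0.021 | 0.272 | 0.274 | 0.153 |
| 0.153 | 0.036 | 0.341 | 0.219 | 0.207 |
| 0.207 | 0.051 | 0.393 | 0.182 | 0.251 |
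| 0.251 | 0.064 | 0.429 | 0.159 | 0.284 |
| 0.284 | 0.074 | 0.454 | | |

Thus $[\eta,\bar\eta]\subseteq[0.284,0.472]$. On an interval $[z_1,z_2]$ we have $F'\le g'(1-g(z_1))\,g'(z_2)$, which gives the following bounds.

| $[z_1,z_2]$ | $g(z_1)\ge$ | $g'(1-g(z_1))\le$ | $g'(z_2)\le$ | $F'\le$ |
|---|---|---|---|---|
| [0.284, 0.300] | 0.074 | 2.33 | 0.321 | 0.748 |
| [0.300, 0.335] | 0.079 | 2.21 | 0.338 | 0.747 |
| [0.335, 0.390] | 0.090 | 2.01 | 0.369 | 0.742 |
| [0.390, 0.472] | 0.110 | 1.72 | 0.427 | 0.735 |

Hence $s_F<3/4$, and Lemma 6 applies. ∎

For this ensemble $c\approx4.72$, $\alpha\approx0.105$, $\beta\approx0.517$ and $\eta\approx0.377$. Equation (7) gives $w\approx0.185$.

## 7 Discussions

For pure scale-free networks with $k\ge3$, the number of seeds needed for an extensive GLR cascade jumps from one to $\Theta(N)$ at $\lambda_k$. In the cases covered by Theorem 3, one seed is enough to solve the MDS problem exactly in linear time w.h.p., although the unseeded core is the whole network. An extensive core is therefore not by itself evidence that a random instance is hard.

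Several questions remain open. We have not treated $\lambda=\lambda_k$, or $k=2$ with $\lambda\ge3$. We do not claim that (C) holds on all of $(2,\lambda_k)$, and its exact range for small $k$ is undetermined. The lower bound concerns GLR only, and it would be interesting to extend it to the inclusion rules of [5]. Finally, our results concern ground states and do not decide whether the model of [3] has a spin glass phase on these networks.

## References

1. M. Gast, M. Hauptmann, M. Karpinski, Inapproximability of dominating set on power law graphs. Theor. Comput. Sci. 562, 436–452 (2015).
2. A. Chauhan, T. Friedrich, R. Rothenberger, Greed is good for deterministic scale-free networks. arXiv:1610.04217.
3. J.-H. Zhao, Y. Habibulla, H.-J. Zhou, Statistical mechanics of the minimum dominating set problem. J. Stat. Phys. 159, 1154–1174 (2015).
4. J. Alber, M. R. Fellows, R. Niedermeier, Polynomial-time data reduction for dominating set. J. ACM 51, 363–384 (2004).
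5. B. C. Coutinho, H.-J. Zhou, Y.-Y. Liu, Covering problems and core percolations on hypergraphs. arXiv:1605.00897.
6. C. Cooper, R. Klasing, M. Zito, Lower bounds and algorithms for dominating sets in web graphs. Internet Math. 2, 275–300 (2005).
7. J. C. Nacher, T. Akutsu, Dominating scale-free networks with variable scaling exponent: heterogeneous networks are not difficult to control. New J. Phys. 14, 073005 (2012).
8. F. Molnár, S. Sreenivasan, B. K. Szymanski, G. Korniss, Minimum dominating sets in scale-free network ensembles. Sci. Rep. 3, 1736 (2013).
9. G. J. Baxter, S. N. Dorogovtsev, A. V. Goltsev, J. F. F. Mendes, Bootstrap percolation on complex networks. Phys. Rev. E 82, 011103 (2010).
10. H. Amini, N. Fountoulakis, Bootstrap percolation in power-law random graphs. J. Stat. Phys. 155, 72–92 (2014).
11. V. Chvátal, B. Reed, Mick gets some (the odds are on his side). Proc. 33rd IEEE FOCS, 620–627 (1992).
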